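# Adaptive Convex Regularizers with Oracle Property: One Long Step Removes the LASSO Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex regularizers are widely held responsible for the bias of sparse estimators. Lin, Jin and Zhang (2014) obtain the oracle property from proximal gradient descent with regularizers that are both non-convex and adaptive, that is, varying over iterations on a fixed schedule. We ask whether adaptivity alone is enough, and show that it is once step sizes may exceed one. The simplest instance is iterative soft thresholding with the threshold halved at each iteration and the last step doubled. Under the restricted isometry property alone, it attains the oracle error $\sigma\sqrt{s/n}$ when the non-zero entries are at least of order $\sigma\log d/\sqrt n$. Every estimator confined to the LASSO support can fail at this signal strength. On Gaussian designs, a longer last step gives selection consistency and the oracle property at the optimal signal strength, including the constant. More generally, on every design, convex regularizers can reproduce exactly any non-convex thresholding iteration with monotone Lipschitz rules. With step sizes at most one, no sequence of convex regularizers removes the bias, even on orthogonal designs.

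## 1 INTRODUCTION

A central task in compressive sensing is to estimate an $s$-sparse vector in $\mathbb R^d$ from $n$ linear measurements with noise level $\sigma$. Regularized methods for this task are either convex or non-convex. The LASSO (Tibshirani, 1996), the standard convex method, has an error of order $\sigma\sqrt{s\log(d/s)/n}$ however strong the signal is (Bellec, 2018). Non-convex methods can match least squares on the true support, whose error is of order $\sigma\sqrt{s/n}$. This is the *oracle property* (Fan and Li, 2001).

Lin, Jin and Zhang (2014) pursue this property by proximal gradient descent with a geometrically shrinking threshold. They rank regularizers by the *proximal projection gap*, the length of the interval on which the proximal map is neither zero nor the identity. The adaptive $\ell_1$ norm has infinite gap, and they conclude that unbiased estimation requires non-convexity.

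The gap, however, describes one proximal map, while the estimator composes many different ones with gradient steps. This suggests a question: *can convex regularizers, fixed before the measurements are seen, have the oracle property if they vary over iterations?*

In this work, we show that they can, and that the deciding quantity is the step size. When thresholds shrink by a factor $q$, the bias of soft thresholding settles into a fixed direction and shrinks by the same factor. Each step then removes a fraction $1-q$ of the bias, so a step $1/(1-q)$ times longer removes all of it. Our results are as follows.

- The adaptive $\ell_1$ norm with a doubled last step attains the oracle error under the restricted isometry property (R.I.P.) alone (Theorem 1).
- A longer last step gives selection consistency and geometric convergence to the oracle solution. The design condition is weaker than that of Lin et al. (Theorem 2).
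- Convex regularizers can reproduce non-convex iterations exactly. Hence they achieve the oracle property under R.I.P. alone, at the optimal order of signal strength (Theorem 3).
- No such guarantee is possible with step sizes at most one (Theorem 4).

Section 2 discusses earlier work. Section 3 contains the algorithm, the theorems and their proofs. Section 4 works out two families of designs, and Section 5 lists what remains open.

## 2 RELATED WORK

For non-convex methods, oracle guarantees are known at signal strength of order $\sigma\sqrt{\log d/n}$ under R.I.P. or restricted eigenvalue conditions. Examples are multi-stage relaxation (Zhang, 2013), concave penalties (Feng and Zhang, 2019) and hard thresholding with shrinking thresholds (Ndaoud, 2020). We do not improve these rates. We show that they do not require non-convexity. Soft thresholding with shrinking thresholds has been analyzed as a fast way to reach the LASSO error (Xiao and Zhang, 2013), and long steps have been used to speed up soft thresholding (Ablin et al., 2019).

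The usual ways of debiasing a convex method make a later regularizer depend on the data. Refitting (Belloni and Chernozhukov, 2013) and the adaptive LASSO (Zou, 2006) do so through a first estimate. Bregman methods do so through a subgradient, and reach the oracle solution under the irrepresentable condition (Osher et al., 2016). We know of no earlier oracle guarantee for proximal gradient descent with convex regularizers fixed in advance. The lower bounds of Bellec (2018) concern minimizers of a single convex program, and do not cover this setting.

Our long step is a form of Richardson extrapolation (see Bach, 2020). The closest idea is the observation of Osher et al. (2016) that extrapolating a sign-consistent piece of the LASSO path gives the oracle solution. Theorem 1 needs no sign consistency. Chzhen et al. (2019) note that, on orthogonal designs, Bregman refitting gives the firm thresholding of Gao and Bruce (1997), as our algorithm does. Lemma 1 and Corollary 1 use the induction of Lin et al. (2014) and Ndaoud (2020). The set $U$ in Lemma 2 is analogous to the extended support of Duval and Peyré (2015).

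## 3 SPARSE RECOVERY BY ADAPTIVE CONVEX REGULARIZER

We fix the notation, describe the algorithm, state the results, and then prove them.

### 3.1 BACKGROUNDS AND NOTATIONS

We observe $y=Ax_*+z$, where $A\in\mathbb R^{n\times d}$, $d\ge2$ and $z\sim N(0,\sigma^2I)$. Let $S$ be the support of $x_*$, let $s=|S|\ge 1$, and let $b=\min_{i\in S}|[x_*]_i|$. We write $\|\cdot\|$ for the Euclidean and operator norms, $x_J$ for $x$ with the entries outside $J$ set to zero, and $S_t$ for the support of the iterate $x_t$. Soft thresholding, $\eta_\tau(a)=\operatorname{sign}(a)(|a|-\tau)_+$, acts entrywise. Put

$$L(x)=\tfrac1{2n}\|y-Ax\|^2,\qquad G=A^\top A/n,\qquad E=I-G,\qquad c=A^\top y/n .$$

**Definition 1 (R.I.P.).** $A$ is $\delta$-R.I.P. if $\|E_{JJ}\|\le\delta$ whenever $|J|\le4s$.

We use this property in the form

$$\|[Eh]_J\|\le\delta\|h\|\quad\text{whenever }|J\cup\operatorname{supp}(h)|\le4s. \tag{1}$$

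**Definition 2 (Oracle solution).** The oracle solution $x_o$ minimizes $L$ over vectors supported on $S$.

As in the main theorem of Lin et al. (2014), the oracle property means that the output has support $S$ and approaches $x_o$ geometrically as the number of iterations grows.

Let $\xi=-\nabla L(x_o)$, so that $\xi_S=0$. For $h=x-x_o$ we have

$$x-\mu\nabla L(x)=x_o+\mu\xi+(1-\mu)h+\mu Eh. \tag{2}$$

The entries of $\xi$ outside $S$ and of $x_o-x_*$ on $S$ are $d$ centered Gaussian variables, each with variance at most $\sigma^2/((1-\delta)n)$. Let $\theta_0=7\sigma\sqrt{\log d/n}$. If $\delta\le1/6$, a union bound shows that, with probability at least $1-d^{-3}$,

$$\|\xi\|_\infty\le\theta_0/2,\qquad\|x_o-x_*\|_\infty\le\theta_0/2. \tag{3}$$

**Definition 3 (Convex scheme).** A convex scheme starts at $x_1=0$ and iterates

$$x_{t+1}=\arg\min_x\ \tfrac12\|x-x_t+\mu_t\nabla L(x_t)\|^2+\Omega_t(x).$$

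The number of iterations, the steps $\mu_t>0$ and the proper closed convex functions $\Omega_t$ must not depend on $y$. The output is the last iterate. The scheme is *separable* if every $\Omega_t$ is a sum of functions of single coordinates.

### 3.2 PROXIMAL GRADIENT DESCENT USING ADAPTIVE $\ell_1$ REGULARIZER

> **Algorithm 1** Adaptive $\ell_1$ Regularizer with One Long Step
>
> **Input:** $A$, $y$, final threshold $\theta$, shrinking parameter $q\in[1/2,1)$, integers $1\le K<T$
>
> 1. Set $\tau_t=\theta q^{t-T}$ for $T-K\le t\le T$, and $\tau_t=2\tau_{t+1}$ for $t<T-K$.
> 2. Set $x_1=0$. For $t=1,\dots,T-1$, compute $x_{t+1}=\eta_{\tau_t}(x_t-\nabla L(x_t))$.
> 3. With $\mu=1/(1-q)$, compute $x_{T+1}=\eta_{\mu\theta}(x_T-\mu\nabla L(x_T))$.
>
> **Output:** $x_{T+1}$

Like Lin et al., we assume a known bound on the signal, here $R\ge\max(\|x_*\|_\infty,\theta)$. We always take $T$ large enough that $\tau_1\ge R$, for which $T=K+1+\lceil\log_2(R/\theta)\rceil$ suffices. When $q=1/2$ the algorithm does not depend on $K$, so the analysis may use any $K<T$.

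To see the effect of the last step, take $G=I$. Then $x_T=\eta_{\theta/q}(c)$. Since $\mu-1=q\mu$, we get, for any $q\in(0,1)$,

$$[x_{T+1}]_i=\begin{cases}\mu\,\eta_\theta(c_i)&|c_i|\le\theta/q,\\ c_i&|c_i|>\theta/q.\end{cases}$$

Every proximal map in the algorithm has infinite gap, yet the map from $c$ to the output has gap $\theta/(\mu-1)$. Table 1 lists these end-to-end gaps. Its first two rows follow from the Lipschitz bounds in the proof of Theorem 4.

**Table 1: End-to-End Gap at Threshold $\theta$ on an Orthogonal Design**

| Method | Largest step | Gap |
|---|---|---|
| any separable convex scheme | at most $1$ | $\infty$ |
| any separable convex scheme | $\mu\in(1,2]$ | at least $\theta/(\mu-1)$ |
| adaptive $\ell_1$ with one long step | $\mu>1$ | $\theta/(\mu-1)$ |
| ACCQ (Lin et al., 2014), non-convex | $1$ | $0$ |

### 3.3 MAIN THEORETICAL RESULTS

The first theorem shows that the cancellation survives on every R.I.P. design, although the iterates may have wrong supports and wrong signs.

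**Theorem 1.** *Assume $\delta\le1/6$, and run Algorithm 1 with $q=1/2$ and $\theta=\theta_0$. For $8\theta\le\beta\le\tau_1$, let $s_\beta$ be the number of $i\in S$ with $|[x_*]_i|<\beta$. For every $r>0$, with probability at least $1-d^{-3}-e^{-r}$,*

$$\|x_{T+1}-x_o\|\le\frac{4\sigma}{\sqrt n}\left(6\delta\sqrt s+\sqrt{2r}\right)+450\,\delta\sqrt s\,\frac{\theta^2}{\beta}+9\theta\sqrt{s_\beta}. \tag{4}$$

**Remark 1.** If $b\ge\max(8\theta,\ \sigma\log d/\sqrt n)$, the choice $\beta=b$ gives

$$\|x_{T+1}-x_o\|=O\big(\sigma(\delta\sqrt s+\sqrt r)/\sqrt n\big).$$

The recovery error therefore has the oracle order, and the oracle constant when $\delta\to0$ and $s\to\infty$. The condition on $b$ has no factor $\sqrt s$. For arbitrary $s$-sparse signals, taking $T\ge4$ and $\beta=8\theta$ gives the usual order $\sigma\sqrt{s\log d/n}$.

**Remark 2.** The gain is due to the last step. Suppose that $b\ge8\theta$ and (3) holds, and replace $\mu=2$ by $\mu=1$. By (1), (2) and Lemma 1 below, the output restricted to $S$ is then within $3\delta\sqrt s\,\theta$ of $\eta_\theta(x_o)$. Its distance from $x_o$ is thus at least $\sqrt s\,\theta/2$.

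The next theorem is deterministic and uses the following conditions.

**Assumption 1.** For some $\gamma\in(0,1/2]$,

$$3\delta\le\gamma,\qquad\|\xi\|_\infty\le(1-\gamma)\theta,\qquad\|x_o\|\le3\sqrt s\,\tau_1 .$$

When $\delta\le1/6$ and $\theta=\theta_0$, condition (3) implies Assumption 1 with $\gamma=1/2$.

**Theorem 2.** *Let Assumption 1 hold, and take $q=(1+\gamma)^{-1/K}$. Let $\varepsilon\in\{\pm1\}^S$ be the sign pattern of $x_*$, and suppose that*

$$\nu:=\|E_{\cdot S}(qI-E_{SS})^{-1}\varepsilon\|_\infty\le\gamma/2,\qquad\min_{i\in S}\varepsilon_i[x_o]_i\ge(1+\gamma)^2\theta .$$

*Then*

$$\|x_{T+1}-x_o\|\le21\,(K/\gamma)\,\delta^K\sqrt s\,\theta, \tag{5}$$

*and $S_{T+1}=S$ as soon as the right side of (5) is at most $\theta$.*

**Remark 3.** Since $q-\delta\ge1/2$, inequality (1) gives $\nu\le2\delta\sqrt s$. Under (3), with $\gamma=1/2$ and $\theta=\theta_0$, it therefore suffices that $\delta\sqrt s\le1/8$ and $b\ge3\theta_0$. Theorem 2 of Lin et al. (2014) uses a non-convex regularizer and requires $\delta=O(1/s)$. On Gaussian designs $\nu$ is much smaller than this bound (Section 4.1).

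Other convex regularizers remove the condition on $\nu$. In fact they can imitate any Lipschitz monotone thresholding rule, including the continuous MCP and SCAD rules.

**Theorem 3.** *Let $\psi_1,\dots,\psi_T:\mathbb R\to\mathbb R$ be non-decreasing and Lipschitz. Define $u_1=0$ and $u_{t+1}=\psi_t(u_t-\nabla L(u_t))$, entrywise.*

*(a) For every $A\neq0$, some convex scheme with $3T$ iterations outputs $u_{T+1}$ for all $y$.*

*(b) If $AA^\top=n\rho I$ with $\rho>0$, some separable convex scheme with $2T$ iterations does the same, and it depends on $A$ only through $\rho$.*

**Corollary 1.** *Assume $\delta\le1/6$. For each $K\ge1$ there is a convex scheme with $O(K+\log(R/\theta_0))$ iterations and the following property. If $b\ge3\theta_0$ and (3) holds, its output is within $3(2\delta)^K\sqrt s\,\theta_0$ of $x_o$. The output has support $S$ once this bound is at most $\theta_0$.*

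**Remark 4.** Theorem 3 settles what convex schemes can do, but it is not a practical method. Its steps can be exponentially large in $T$, and in part (a) the regularizers depend on $A$.

Finally, steps longer than one are necessary.

**Theorem 4.** *Let $G=I$ and $m=\lfloor d/s\rfloor\ge2$. Let $H$ be the expected maximum of $m-1$ independent standard Gaussians. Consider a convex scheme with all steps at most $\ell$, where either $\ell=1$, or $1<\ell\le2$ and the scheme is separable. For every $b>\sigma H/\sqrt n$ there is an $x_*$ with $s$ non-zero entries, all equal to $b$, such that*

$$\mathbb E\|x_{T+1}-x_*\|\ge\sqrt{\frac s2}\left(\ell\,(H-\sqrt2)\frac{\sigma}{\sqrt n}-(\ell-1)b\right).$$

**Remark 5.** For $\ell=1$ and $d/s\to\infty$, the bound is $(1-o(1))\,\sigma\sqrt{s\log(d/s)/n}$, however large $b$ is. Orthogonal designs satisfy every design condition above. So the unit step of Lin et al. is exactly the largest one for which all convex schemes are biased on these designs.

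### 3.4 PROOFS

We first show that the iterates are sparse. We then construct the direction of the bias, and bound the deviation from it. Assumption 1 is in force in the three lemmas.

We need a counting fact. Suppose that $|\operatorname{supp}(h)\setminus S|\le s$, $\|h\|\le3\sqrt s\,\tau$ and $a\ge\gamma$. Then

$$\#\{j\notin S:\ |[Eh]_j|>a\tau\}\le9\delta^2s/a^2\le s. \tag{6}$$

Indeed, if this set contained a subset $J$ of size $s$, then (1) would give $a\tau\sqrt s<3\delta\sqrt s\,\tau$, which is false. So (1) applies to the whole set, and (6) follows.

**Lemma 1.** *For $t\le T$ we have $|S_t\setminus S|\le s$ and $\|x_t-x_o\|\le3\sqrt s\,\tau_t$. Also $|S_{T+1}\setminus(S\cup S_T)|\le s$.*

*Proof.* Write $h_t=x_t-x_o$. The claim holds for $t=1$. Suppose it holds for some $t<T$. By (2), $x_{t+1}=\eta_{\tau_t}(x_o+\xi+Eh_t)$. An index $j\notin S$ can lie in $S_{t+1}$ only if $|[Eh_t]_j|>\gamma\tau_t$, so (6) gives $|S_{t+1}\setminus S|\le s$.

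Outside $S$ we have $|[h_{t+1}]_j|\le|[Eh_t]_j|$. On $S$ we have $|[h_{t+1}]_i|\le|[Eh_t]_i|+\tau_t$. By (1),

$$\|h_{t+1}\|\le(3\delta+1)\sqrt s\,\tau_t\le\tfrac32\sqrt s\,\tau_t\le3\sqrt s\,\tau_{t+1}.$$

For $j\notin S\cup S_T$, equation (2) gives $[x_{T+1}]_j=\mu\,\eta_\theta(\xi_j+[Eh_T]_j)$, and (6) applies once more. ∎

**Lemma 2.** *For every $\varepsilon\in\{\pm1\}^S$ there are $v,g\in\mathbb R^d$, depending only on $A$, $S$, $\varepsilon$ and $q$, such that*

$$(E-qI)v=g,\qquad g_S=\varepsilon,\qquad g_j\in\partial|v_j|\ \ (j\notin S),\qquad\|v\|\le3\sqrt s. \tag{7}$$

*The set $U=\{j:|g_j|>\gamma\}$ contains $S\cup\operatorname{supp}(v)$, and $|U\setminus S|\le9\delta^2s/\gamma^2\le s$.*

*Proof.* Let $\mathcal K$ be the closed set of vectors with $\|v\|\le3\sqrt s$ and $|\operatorname{supp}(v)\setminus S|\le s/4$. Define $\Phi$ by

$$q[\Phi(v)]_i=[Ev]_i-\varepsilon_i\quad(i\in S),\qquad q[\Phi(v)]_j=\eta_1([Ev]_j)\quad(j\notin S).$$

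Let $v\in\mathcal K$. By (6) with $a=\tau=1$, the vector $\Phi(v)$ has at most $9\delta^2s\le s/4$ non-zero entries outside $S$. By (1), $\|\Phi(v)\|\le(3\delta+1)\sqrt s/q\le3\sqrt s$. Thus $\Phi$ maps $\mathcal K$ into itself.

For $v,v'\in\mathcal K$, the supports of $v$, $v'$, $\Phi(v)$ and $\Phi(v')$ cover at most $2s$ indices. So (1) gives $\|\Phi(v)-\Phi(v')\|\le(\delta/q)\|v-v'\|$, and $\Phi$ has a unique fixed point $v\in\mathcal K$.

Put $g=Ev-qv$. Then $g_S=\varepsilon$, and for $j\notin S$ the entry $g_j$ is $[Ev]_j$ clipped to $[-1,1]$. This proves (7) and the inclusion. The bound on $|U\setminus S|$ is (6) with $a=\gamma$. ∎

**Lemma 3.** *Let $v$, $g$ and $U$ have the properties in Lemma 2. Put $e_t=x_t-x_o-\tau_tv$, and let $N_t$ be the number of $i\in S$ with $\varepsilon_i[x_o+\tau_{t+1}v]_i<0$. Then*

$$\|e_T\|\le6\sqrt s\,\tau_{T-K}\,\delta^K+\frac{\|\xi_U\|}{1-\delta}+2\sum_{k=1}^K\delta^{k-1}\tau_{T-k}\sqrt{N_{T-k}}, \tag{8}$$

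$$\|x_{T+1}-\eta_{\mu\theta}(x_o+\mu\theta g)\|\le\mu\|\xi_U\|+\mu(q+\delta)\|e_T\|. \tag{9}$$

*Proof.* Let $T-K\le t<T$, so that $\tau_{t+1}=q\tau_t$. By (2) and (7),

$$x_{t+1}=\eta_{\tau_t}(x_o+\tau_{t+1}v+\tau_tg+\xi+Ee_t).$$

We compare this with $\tilde x=\eta_{\tau_t}(x_o+\tau_{t+1}v+\tau_tg+\xi_{U^c})$.

Outside $U$, both $x_o$ and $v$ vanish. The argument of $\eta_{\tau_t}$ in $\tilde x$ is at most $\gamma\tau_t+(1-\gamma)\theta\le\tau_t$ in absolute value there, so $\tilde x$ vanishes too.

On $U$ we use two scalar facts. First, $\eta_\tau(a+\tau w)=a$ if $w\in\partial|a|$. Second, $|\eta_\tau(a+\tau w)-a|\le2\tau$ whenever $|w|\le1$. The first applies at all but $N_t$ indices. Hence

$$\|\tilde x-x_o-\tau_{t+1}v\|\le2\tau_t\sqrt{N_t}.$$

Both $x_{t+1}-\tilde x$ and $e_t$ are supported on $U\cup S_t\cup S_{t+1}$, which has at most $4s$ elements. Soft thresholding is entrywise 1-Lipschitz, so (1) yields

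$$\|e_{t+1}\|\le\delta\|e_t\|+\|\xi_U\|+2\tau_t\sqrt{N_t}.$$

Lemma 1 and (7) give $\|e_{T-K}\|\le6\sqrt s\,\tau_{T-K}$, and (8) follows.

For the last step, $1-\mu=-q\mu$. So (2) and (7) give

$$x_T-\mu\nabla L(x_T)=x_o+\mu\theta g+\mu\xi+\mu(E-qI)e_T. \tag{10}$$

As before, adding $\mu\xi_{U^c}$ to $x_o+\mu\theta g$ does not change its image under $\eta_{\mu\theta}$. Applying (1) on $U\cup S_T\cup S_{T+1}$, which has at most $4s$ elements, proves (9). ∎

Identity (10) is where the bias cancels. The long step turns the unknown bias $\theta v$ into $\mu\theta g$, which is exactly what soft thresholding subtracts. The vector $\eta_{\mu\theta}(x_o+\mu\theta g)$ agrees with $x_o$ everywhere except at indices $i\in S$ with $\varepsilon_i[x_o]_i<0$.

**Proof of Theorem 1.** Assume (3), and take $\gamma=1/2$. Let $\varepsilon$ be the sign pattern of $x_*$, so that $U$ is not random. Let $K$ be the largest integer with $2^K\theta\le\beta/4$. Then $1\le K<T$ and $2^{-K}<8\theta/\beta$. The first term of (8) is

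$$6\sqrt s\,\theta\,(4\delta)^K2^{-K}\le192\,\delta\sqrt s\,\theta^2/\beta .$$

On $S$ we have $\tau_{t+1}v=\tau_t(Ev-\varepsilon)$. Let $T-K\le t<T$, and suppose that an index $i$ with $|[x_*]_i|\ge\beta$ is counted in $N_t$. Then

$$\tau_t|[Ev]_i|>\beta-\theta/2-\beta/4\ge\beta/2 .$$

Since $\|[Ev]_S\|\le3\delta\sqrt s$, it follows that $\sqrt{N_t}\le\sqrt{s_\beta}+6\delta\sqrt s\,\tau_t/\beta$. The last term of (8) is therefore at most

$$\frac{4\theta\sqrt{s_\beta}}{1-2\delta}+\frac{48\,\delta\sqrt s\,\theta^2}{(1-4\delta)\beta}\le6\theta\sqrt{s_\beta}+144\,\delta\sqrt s\,\frac{\theta^2}\beta .$$

By (3), at most $s_\beta$ indices have $\varepsilon_i[x_o]_i<0$. At each of them $|[x_o]_i|\le\theta/2$ and $\eta_{2\theta}([x_o]_i+2\theta\varepsilon_i)=0$. Combining these bounds with (9), where $\mu=2$ and $\mu(q+\delta)\le4/3$, we get

$$\|x_{T+1}-x_o\|\le3.6\|\xi_U\|+448\,\delta\sqrt s\,\theta^2/\beta+8.5\,\theta\sqrt{s_\beta}.$$

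Finally, $\xi_U=\xi_{U\setminus S}$ is a centered Gaussian vector with at most $36\delta^2s$ non-zero entries. Its covariance is at most $(7/6)(\sigma^2/n)I$. By Gaussian concentration, with probability at least $1-e^{-r}$,

$$\|\xi_U\|\le\sqrt{7/6}\,\sigma\,(6\delta\sqrt s+\sqrt{2r})/\sqrt n .$$

This proves (4). ∎

**Proof of Theorem 2.** Take $v=-(qI-E_{SS})^{-1}\varepsilon$, extended by zeros, and $g=(E-qI)v$. Then $\|v\|\le2\sqrt s$, $g_S=\varepsilon$ and $\|Ev\|_\infty=\nu$. So the properties in Lemma 2 hold with $U=S$, and $\xi_U=0$.

For $T-K\le t<T$ we have $\tau_t\le(1+\gamma)\theta$, and so

$$\tau_{t+1}\|v\|_\infty\le\tau_t(1+\nu)\le(1+\gamma)^2\theta .$$

Thus $N_t=0$, and (8) gives $(q+\delta)\|e_T\|\le10.5\,\delta^K\sqrt s\,\theta$. Also $\mu\le1+K/\log(1+\gamma)\le2K/\gamma$. Now (9) gives (5).

Suppose the right side of (5) is at most $\theta$. Then no entry of $x_{T+1}$ on $S$ vanishes, and $(q+\delta)\|e_T\|\le\gamma\theta/2$. For $j\notin S$, the $j$-th entry of (10) has absolute value at most

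$$\mu\big(\gamma\theta/2+(1-\gamma)\theta+\gamma\theta/2\big)=\mu\theta,$$

so $[x_{T+1}]_j=0$. ∎

**Proof of Theorem 3.** We use two facts.

- Every non-decreasing 1-Lipschitz function on $\mathbb R$ is the proximal map of a proper closed convex function (Combettes and Pesquet, 2007).
- A symmetric matrix $F$ with eigenvalues in $(0,1]$ is the proximal map of $\frac12x^\top(F^{-1}-I)x$.

The idea is to store $u_t$ at a large scale, and to pay for the slope of $\psi_t$ by reducing that scale. Let $\ell\ge1$ be a common Lipschitz constant of the $\psi_t$, and let $\rho$ be the smallest non-zero eigenvalue of $G$. Choose $M>2\ell$ with $(M-1)\rho\ge3/2$. Put $M_t=M(2\ell)^{T-t}$ for $t\le T$, and $M_{T+1}=1$. It suffices to transform $M_tu_t$ into $M_{t+1}u_{t+1}$. Write $\hat u=(I-G)u_t+c$.

(a) Let $\Lambda=2(M_t-1)$ and $B=I-\Lambda G$. On the range of $G$, which contains $c$, all eigenvalues of $B$ are at most $-2$. Define $F_0=-2B^{-1}$ and $F_1=-\frac12B^{-1}$ on that range, and let both be the identity on the kernel of $G$. These are proximal maps, and they satisfy

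$$BF_1BF_0=I,\qquad BF_1c=-c/2 .$$

A gradient step of size $1$ from $M_tu_t$ gives $V=M_t(I-G)u_t+c$. Now apply $F_0$, a gradient step of size $\Lambda$, then $F_1$, and another gradient step of size $\Lambda$. The result is

$$BF_1(BF_0V+\Lambda c)+\Lambda c=V+\tfrac\Lambda2c=M_t\hat u .$$

The entrywise map $a\mapsto M_{t+1}\psi_t(a/M_t)$ is non-decreasing and 1-Lipschitz, and it completes the third iteration.

(b) Here $G^2=\rho G$ and $Gc=\rho c$. Let $\mu''=M_t-1$ and $\mu'=(M_t-2)/(\mu''\rho-1)$. Both are positive, and $\mu'(1-\mu''\rho)=2-M_t$. Apply a gradient step of size $\mu'$, the proximal map $x\mapsto x/2$, and a gradient step of size $\mu''$. The result is

$$\tfrac12(I-\mu''G)(I-\mu'G)M_tu_t+\left(\tfrac12\mu'(1-\mu''\rho)+\mu''\right)c=\tfrac12M_t\hat u .$$

The map $a\mapsto M_{t+1}\psi_t(2a/M_t)$ is non-decreasing and 1-Lipschitz, and it completes the second iteration. ∎

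**Proof of Corollary 1.** We apply Theorem 3 to firm thresholding, $\psi_t=2\eta_{\tau_t}-\eta_{2\tau_t}$, with $\tau_t=\max(\theta_0,R(2/3)^{t-1})$. This rule is non-decreasing and 2-Lipschitz. It vanishes on $[-\tau_t,\tau_t]$, equals the identity outside $[-2\tau_t,2\tau_t]$, and moves no point by more than $\tau_t$.

With $h_t=u_t-x_o$, the induction of Lemma 1 goes through, its norm bound becoming

$$\|h_{t+1}\|\le2\delta\|h_t\|+\sqrt s\,\tau_t\le2\sqrt s\,\tau_t\le3\sqrt s\,\tau_{t+1}.$$

Once $\tau_t=\theta_0$ we have $\psi_t(x_o+\xi)=x_o$, so (1) gives $\|h_{t+1}\|\le2\delta\|h_t\|$. After $K$ such iterations the stated bound holds.

If that bound is at most $\theta_0$, the output is non-zero on $S$. The preceding error $h$ then satisfies $\|Eh\|_\infty\le\delta\|h\|\le\theta_0/2$, so the output vanishes outside $S$. ∎

**Proof of Theorem 4.** The output is a function $F(c)$, where $c\sim N(x_*,\sigma^2I/n)$. Each iteration applies a proximal map to $(1-\mu_t)x_t+\mu_tc$. We first show that $F$ is $\ell$-Lipschitz.

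For $\ell=1$ this follows by induction, since proximal maps are non-expansive. In the separable case, suppose that $[x_t]_i$, as a function of $c_i$, has all difference quotients $k$ in $[0,\ell]$. The gradient step turns $k$ into $\mu_t+(1-\mu_t)k$. This lies between $1$ and $k$ if $\mu_t\le1$, and in $[2-\mu_t,\mu_t]$ otherwise. In both cases it stays in $[0,\ell]$, and the proximal map multiplies it by a number in $[0,1]$.

Now fix $s$ disjoint blocks of $m$ indices. Draw $x_*$ by placing the value $b$ at an independent uniform position in each block. In each block, exchange this position with the position of the largest other entry of $c$. Applying the exchanges to $(x_*,c)$ gives a pair $(x_*',c')$.

Given the value of the signal entry of $c$ in a block and the ordered values of the other entries, their placement in the block is a uniform permutation. Hence $(x_*',c')$ has the same law as $(x_*,c)$.

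We have $\|x_*-x_*'\|=b\sqrt{2s}$. In each block, the difference of the two exchanged entries of $c$ has mean $b-\sigma H/\sqrt n$. Its variance is at most $2\sigma^2/n$, because a maximum of independent standard Gaussians has variance at most one. Therefore

$$\mathbb E\|c-c'\|\le\sqrt{2s}\,\big(b-(H-\sqrt2)\sigma/\sqrt n\big).$$

The triangle inequality gives

$$b\sqrt{2s}\le2\,\mathbb E\|F(c)-x_*\|+\ell\,\mathbb E\|c-c'\| .$$

This proves the bound on average over $x_*$, and hence for some $x_*$. ∎

## 4 EXAMPLES

We examine Algorithm 1 on a random design and on an adversarial one. Both are treated analytically.

### 4.1 GAUSSIAN DESIGNS

**Proposition 1.** *Let $A$ have independent $N(0,1)$ entries, independent of $z$, and let $x_*$ be deterministic. Suppose that $d\to\infty$, that $s\log d/n\to0$, and that for a fixed $\zeta>0$,*

$$b\ge(1+\zeta)\,\sigma\,\frac{\sqrt{2\log d}+\sqrt{2\log s}}{\sqrt n}. \tag{11}$$

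*Fix $\gamma\in(0,1/2]$ with $(1+\gamma)^3/(1-\gamma)\le1+\zeta/2$. Run Algorithm 1 with*

$$K\ge1+\log s,\qquad q=(1+\gamma)^{-1/K},\qquad\theta=\frac{1+\gamma}{1-\gamma}\,\sigma\sqrt{\frac{2\log d}n}.$$

*With probability tending to one, $S_{T+1}=S$ and $\|x_{T+1}-x_o\|\le2^{-K}\theta$.*

For $s$ a power of $d$, condition (11) with $\zeta=0$ is the known boundary for exact support recovery by any method (Genovese et al., 2012; Butucea et al., 2018).

*Proof.* All claims below hold with probability tending to one. The design is $\delta$-R.I.P. with $\delta\to0$ (Baraniuk et al., 2008). Gaussian maximal inequalities give $\|\xi\|_\infty\le(1-\gamma)\theta$ and

$$\|x_o-x_*\|_\infty\le\frac\sigma{\sqrt n}\left((1+o(1))\sqrt{2\log s}+O_P(1)\right).$$

So Assumption 1 and the signal condition of Theorem 2 hold. It remains to bound $\nu=\|Ev\|_\infty$, where $v=-(qI-E_{SS})^{-1}\varepsilon$ and $\|v\|\le2\sqrt s$.

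For $j\notin S$, conditionally on the columns in $S$, the entry $[Ev]_j$ is centered Gaussian with variance $\|Av\|^2/n^2=O(s/n)$. The largest such entry is $O_P(\sqrt{s\log d/n})$.

On $S$, put $w=E_{SS}v$. The standard bound $\|E_{SS}\|=O_P(\sqrt{s/n})$ gives $\|w\|=O_P(s/\sqrt n)$. The component of $w$ along $\varepsilon$ has entries of size at most $\|w\|/\sqrt s$. The law of $w$ is invariant under orthogonal maps that fix $\varepsilon$, so the remaining component has a uniform direction in $\varepsilon^\perp$. Hence

$$\|w\|_\infty=O_P\big(\|w\|\sqrt{\log(2s)/s}\big)=O_P\big(\sqrt{s\log d/n}\big).$$

Thus $\nu\to0$ in probability, and Theorem 2 applies. Since $K\sqrt s\le e^{3K/2}$ and $\delta\to0$, the right side of (5) is eventually at most $2^{-K}\theta$. ∎

### 4.2 A DESIGN ON WHICH REFITTING FAILS

Let $0<\delta\le1/6$ and $\theta=\theta_0$. Split $S$ into sets $P$ and $Q$ of sizes $p$ and $m$, with $\kappa:=\delta\sqrt{p/m}\ge8$. Take $n\ge d$ and a design with

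$$E=\frac{\delta}{\sqrt{pm}}\left(\mathbf 1_P\mathbf 1_Q^\top+\mathbf 1_Q\mathbf 1_P^\top\right).$$

Since $\|E\|=\delta$, this design is $\delta$-R.I.P. Let $x_*$ equal $b=\kappa\theta/(1-\delta^2)$ on $Q$, and a sufficiently large constant on $P$.

**Proposition 2.** *With probability at least $1-2d^{-3}$, both of the following hold.*

*(a) The minimizer of $L(x)+\theta\|x\|_1$ vanishes on $Q$. Every estimator confined to its support has error at least $\kappa\theta\sqrt m=\delta\theta\sqrt p$.*

*(b) Algorithm 1 with $q=1/2$ satisfies $3\theta\sqrt m\le\|x_{T+1}-x_o\|\le5\theta\sqrt m$.*

Here $p\ge s/2$. So for fixed $\delta$, refitting or thresholding this LASSO solution, or using it to initialize the adaptive LASSO, leaves an error of order at least $\sigma\sqrt{s\log d/n}$. Algorithm 1 has the oracle error as soon as $\kappa\ge\sqrt{\log d}$. Moreover $\theta\sqrt m\ge\delta\sqrt p\,\theta^2/b$, so the middle term of (4) is sharp up to a constant.

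*Proof.* (a) Consider $x=c_P-\theta\mathbf 1_P$. Since $G_{PP}=I$, we have $-\nabla L(x)=\theta$ on $P$. On $Q$,

$$-\nabla L(x)=c_Q-G_{QP}c_P-\kappa\theta\mathbf 1_Q .$$

Its entries have mean $(1-\delta^2)b-\kappa\theta=0$, and its covariance is $(\sigma^2/n)(I-G_{QP}G_{PQ})$. Outside $S$, the entries of $-\nabla L(x)$ are $N(0,\sigma^2/n)$.

With probability at least $1-d^{-3}$, all entries of $\nabla L(x)$ outside $P$ are at most $\theta$ in absolute value, and $x$ is positive on $P$. Then $x$ is the minimizer, which is unique because $G$ is positive definite. Missing $Q$ costs $b\sqrt m\ge\kappa\theta\sqrt m$.

(b) Assume (3). We apply Lemma 3 with the signs reversed on $Q$. Let $\varepsilon=\mathbf 1_P-\mathbf 1_Q$ and $v=-(\frac12I-E)^{-1}\varepsilon$. Then $v$ is supported on $S$, $\|v\|\le3\sqrt s$, $g=\varepsilon$ and $U=S$. For $j\in Q$,

$$v_j=-\frac{\kappa-1/2}{1/4-\delta^2}\le2-4\kappa,$$

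so $[x_o+\tau v]_j<0$ for every $\tau\ge\theta$.

Fix $K$ with $8\sqrt s\,3^{-K}\le\sqrt m$. If the signal on $P$ is large enough, then $K<T$ and $N_t=0$ for $T-K\le t<T$. By (8) and (9), $x_{T+1}$ is within $\theta\sqrt m$ of

$$\eta_{2\theta}(x_o+2\theta\varepsilon)=x_o-4\theta\mathbf 1_Q .$$

This vector is at distance $4\theta\sqrt m$ from $x_o$. ∎

## 5 CONCLUSION

The oracle property does not require a non-convex regularizer. Convex regularizers on a fixed schedule attain it under R.I.P. alone if long steps are allowed, and cannot do so otherwise. For the $\ell_1$ norm, one long step gives the oracle error under R.I.P., and the full oracle property on Gaussian designs at the optimal signal strength.

Two questions remain open. On worst-case R.I.P. designs, the doubled step needs signals stronger than optimal by a factor $\sqrt{\log d}$, and we do not know whether another $\ell_1$ schedule avoids this loss. We also do not know whether Corollary 1 holds for all designs with separable regularizers that do not depend on $A$.
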